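# CONVERGENCE OF IDEALIZED PROXIMAL OPTIMIZATION VIA ONE TANGENT TEST POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main guarantee for Amortized Proximal Optimization (APO) is an $O(1/T)$ bound on the squared effective gradient of projected gradient descent over the manifold of network outputs. Its original proof follows geodesics and assumes bounds on both the curvature and the gradient. We give a proof of a few lines that needs neither assumption: we estimate the loss from above and below at one point of the tangent space, using Pythagoras' theorem. We also resolve a factor-of-two mismatch between the original update rule and its analysis. For the update that the original proof analyzes, we obtain the claimed bound over the whole claimed range. For the update as printed, we obtain it with half the constant when $\lambda\ge L/2$, and show that it is false for every $\lambda\in[L/4,L/2)$.

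## 1 INTRODUCTION

A training step should reduce the loss without changing the predictions too much. APO (Anonymous, n.d.; see also Bae et al., 2022) tunes an optimizer against a proximal objective that balances these two goals with a weight $\lambda$. To justify that objective, the APO paper studies an oracle that minimizes it exactly. Its Theorem 1 asserts that the smallest effective gradient in $T$ iterations satisfies

$$\|g_T^*\|^2\le\frac{16\lambda}{T}\left[\mathcal L(\mathbf Z_0)-\mathcal L^*\right]\qquad\text{whenever }\lambda\ge\max\{\mathcal{CG},\,L/4\}.\tag{1}$$

Here $\mathcal L^*$ is a lower bound on the loss, $L$ is the Lipschitz constant of its gradient, $\mathcal G$ bounds the gradient norm, and $\mathcal C$ bounds the curvature of the output manifold.

The original proof constructs a good competitor on the manifold. It follows a geodesic from the current iterate, compares it with a straight line by a double integral, and absorbs the error terms using $\mathcal C$ and $\mathcal G$.

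In this paper, we work in the tangent space at the *new* iterate. The projection residual is orthogonal to that space however the manifold bends, and our test point need not lie on the manifold, so there is no geometric error to estimate. The choice of test point adapts an idea of Mairal (2013), as explained in Section 4. Appendix A contains the entire proof. Appendix B gives a short proof of the companion theorem on Newton's method, and Appendices C and D deal with the exact scope of Eq. 1.

## 2 THE IDEALIZED ITERATION

Collect the outputs on $N$ training examples as the columns of $\mathbf Z\in\mathbb R^{d\times N}$, with the Frobenius inner product. The loss is $\mathcal L(\mathbf Z)=\sum_i\ell_i(\mathbf z_i)$, where $\ell_i:\mathbb R^d\to\mathbb R$. Let $\mathcal M$ be the set of outputs that the model can realize. Starting from $\mathbf Z_0\in\mathcal M$, projected gradient descent with step size $\eta$ is

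$$\mathbf Z_{k+1}\in\operatorname*{arg\,min}_{\mathbf Z\in\mathcal M}\left\|\mathbf Z-\big(\mathbf Z_k-\eta\nabla\mathcal L(\mathbf Z_k)\big)\right\|^2.\tag{2}$$

As in the APO paper, the oracle is assumed to return a minimizer. Ties may be broken arbitrarily. When $\mathcal M$ is a manifold (always without boundary), the *effective gradient* $g_k$ is the orthogonal projection of $\nabla\mathcal L(\mathbf Z_k)$ onto the tangent space at $\mathbf Z_k$. In particular, $\langle\nabla\mathcal L(\mathbf Z_k),g_k\rangle=\|g_k\|^2$.

Two step sizes occur in the APO paper. Its Eq. 14 prints $\eta=\frac1{2\lambda}$. Its proof, at the point where Lemma 1 is invoked, treats $\mathbf Z_{k+1}$ as a minimizer over $\mathcal M$ of

$$\langle\nabla\mathcal L(\mathbf Z_k),\mathbf Z-\mathbf Z_k\rangle+2\lambda\|\mathbf Z-\mathbf Z_k\|^2,$$

which means $\eta=\frac1{4\lambda}$. We leave $\eta$ free in order to cover both.

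## 3 ANALYSIS OF THE IDEALIZED ITERATION

### 3.1 Projected Gradient Descent

Suppose that each $\ell_i$ satisfies

$$\|\nabla\ell_i(\mathbf z)-\nabla\ell_i(\mathbf z')\|\le L\|\mathbf z-\mathbf z'\|\qquad\text{for all }\mathbf z,\mathbf z'\in\mathbb R^d.\tag{A1}$$

Summing squares over $i$ shows that $\nabla\mathcal L$ is $L$-Lipschitz too.

**Theorem 1.** *Let $\mathcal M$ be a $C^1$ submanifold, let A1 hold, and let $\mathcal L\ge\mathcal L^*$. If $0<\eta\le1/L$, then for every $T\ge1$ the iterates of Eq. 2 satisfy*

$$\|g_T^*\|^2:=\min_{0\le k<T}\|g_k\|^2\le\frac{4}{\eta\,(T+1)}\left[\mathcal L(\mathbf Z_0)-\mathcal L^*\right].\tag{3}$$

The restriction on $\eta$ is necessary, even with bounded curvature and gradient.

**Proposition 1.** *Let $L/4\le\lambda<L/2$ and $\eta=\frac1{2\lambda}$. There are a nonnegative convex loss satisfying A1 with gradient bound $\mathcal G$, a connected smooth curve $\mathcal M\subset\mathbb R^2$ with curvature bound $\mathcal C=\lambda/\mathcal G$, and a starting point such that $\|g_k\|^2=8\lambda(L-2\lambda)>0$ for all $k$.*

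Together, these results decide Eq. 1 for every $\lambda$ that it allows:

| Update | Range | Outcome |
|---|---|---|
| As analyzed, $\eta=\frac1{4\lambda}$ | $\lambda\ge L/4$ | Eq. 1 holds, with coefficient $\frac{16\lambda}{T+1}$ |
| As printed, $\eta=\frac1{2\lambda}$ | $\lambda\ge L/2$ | Eq. 1 holds, with coefficient $\frac{8\lambda}{T+1}$ |
| As printed, $\eta=\frac1{2\lambda}$ | $L/4\le\lambda<L/2$ | Eq. 1 is false in general |

The first two rows require no assumption on $\mathcal C$ or $\mathcal G$. We take $\mathcal L^*$ to bound the loss function itself. Appendix D shows that Eq. 1 still holds in these two cases if $\mathcal L^*$ bounds the loss only on $\mathcal M$.

### 3.2 Proximal Newton Method

The second idealized iteration uses the Hessian $\mathbf H_k=\nabla^2\mathcal L(\mathbf Z_k)$:

$$\mathbf Z_{k+1}\in\operatorname*{arg\,min}_{\mathbf Z\in\mathcal M}q_k(\mathbf Z),\qquad q_k(\mathbf Z)=\langle\nabla\mathcal L(\mathbf Z_k),\mathbf Z-\mathbf Z_k\rangle+\tfrac12\langle\mathbf Z-\mathbf Z_k,\mathbf H_k(\mathbf Z-\mathbf Z_k)\rangle.\tag{4}$$

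The hypotheses are quadratic growth around a minimizer $\mathbf z_i^*$, with $\mu>0$, and a Lipschitz Hessian:

$$\ell_i(\mathbf z)-\ell_i(\mathbf z_i^*)\ge\tfrac\mu2\|\mathbf z-\mathbf z_i^*\|^2,\tag{A2}$$

$$\|\nabla^2\ell_i(\mathbf z)-\nabla^2\ell_i(\mathbf z')\|_{\mathrm{op}}\le L_H\|\mathbf z-\mathbf z'\|.\tag{A3}$$

**Theorem 2.** *Let A2 and A3 hold, and let $\mathcal M$ be any set containing $\mathbf Z^*=(\mathbf z_1^*,\dots,\mathbf z_N^*)$. The errors $r_k=\|\mathbf Z_k-\mathbf Z^*\|$ of Eq. 4 satisfy*

$$(\mu-L_Hr_k)\,r_{k+1}\le L_Hr_k^2.\tag{5}$$

*Hence, if $r_k\to0$, then either $r_k$ is eventually zero or $\limsup_k r_{k+1}/r_k^2\le L_H/\mu$.*

This recovers Theorem 2 of the APO paper, with its limit read as an upper limit. We keep that paper's comparison of $\mathbf Z_{k+1}$ with $\mathbf Z^*$, but need no inverse Hessian or change of norm.

## 4 RELATED WORK

The usual short analysis of nonconvex projected gradient descent passes through the step length (Attouch et al., 2013; Balashov et al., 2019, Section 3.1). A step of length $\delta$ lowers the loss by at least $\frac12(\eta^{-1}-L)\delta^2$ and leaves an effective gradient of norm at most $(\eta^{-1}+L)\delta$. The resulting constant is $2(\eta^{-1}+L)^2/(\eta^{-1}-L)$. It diverges as $\eta\to1/L$, so this argument does not give Eq. 1 over its whole range. Balashov et al. (2019) treat $\eta=1/L$ on the sphere by explicit computation. Boumal et al. (2019) obtain an $O(1/T)$ bound for a different iteration, which retracts a tangent step, under a regularity assumption involving the retraction.

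The closest argument is the proof of Proposition 2.1 in Mairal (2013), which establishes asymptotic stationarity of majorization-minimization over convex sets. Mairal bounds the gradient of the gap between surrogate and loss by taking a gradient step on that gap. Our test point is the tangential part of this step, and the underlying idea is his. Restricting the step to the tangent space lets Pythagoras' theorem replace the gap function, its smoothness estimate, and the passage from its gradient to a stationarity measure.

Related rates are known for the difference-of-convex algorithm. Abbaszadehpeivasti et al. (2024) derive them from semidefinite programming certificates, and Rotaru et al. (2025) apply such rates to proximal gradient descent. Our last step, which applies the lower bound after one extra gradient step, is a standard device that also appears in Lemma 2.1 of Abbaszadehpeivasti et al. (2024). Gratton & Toint (2026) give a simple proof for the smooth unconstrained case. It passes through the step length and requires a strongly convex component.

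## 5 CONCLUSIONS

Global convergence of idealized APO follows from the orthogonality of a projection residual and two quadratic estimates at a common point. Geodesics, curvature bounds and gradient bounds are unnecessary. The condition that matters is $\eta\le1/L$, which for the printed update requires replacing $\lambda\ge L/4$ by $\lambda\ge L/2$.

## REFERENCES

Hadi Abbaszadehpeivasti, Etienne de Klerk, and Moslem Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *Journal of Optimization Theory and Applications*, 202:475–496, 2024.

Anonymous. Online hyperparameter adaptation via amortized proximal optimization. Manuscript under double-blind review, n.d.

Hedy Attouch, Jérôme Bolte, and Benar F Svaiter. Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

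Juhan Bae, Paul Vicol, Jeff Z HaoChen, and Roger Grosse. Amortized proximal optimization. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2022.

Maxim Balashov, Boris Polyak, and Andrey Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. *arXiv preprint arXiv:1906.11580*, 2019.

Nicolas Boumal, P-A Absil, and Coralia Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA Journal of Numerical Analysis*, 39(1):1–33, 2019.

Serge Gratton and Philippe L Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof. *arXiv preprint arXiv:2601.15970*, 2026.

Julien Mairal. Optimization with first-order surrogate functions. In *International Conference on Machine Learning (ICML)*, 2013.

Teodor Rotaru, Panagiotis Patrinos, and François Glineur. Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent. *Proceedings of Machine Learning Research*, 258:4114–4122, 2025.

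## A PROOF OF THEOREM 1

*Proof.* Since $\nabla\mathcal L$ is $\frac1\eta$-Lipschitz, integrating it along a segment gives, for all $\mathbf Z,\mathbf W\in\mathbb R^{d\times N}$,

$$\big|\mathcal L(\mathbf W)-\mathcal L(\mathbf Z)-\langle\nabla\mathcal L(\mathbf Z),\mathbf W-\mathbf Z\rangle\big|\le\tfrac1{2\eta}\|\mathbf W-\mathbf Z\|^2.\tag{6}$$

Fix $k\ge1$, and put

$$\mathbf Y=\mathbf Z_{k-1}-\eta\nabla\mathcal L(\mathbf Z_{k-1}),\qquad\mathbf W=\mathbf Z_k+\tfrac\eta2g_k.$$

Because $\mathbf Z_k$ minimizes $\|\cdot-\mathbf Y\|^2$ on $\mathcal M$, the vector $\mathbf Z_k-\mathbf Y$ is orthogonal to the tangent vector $g_k$ and is no longer than $\mathbf Z_{k-1}-\mathbf Y$. Apply Eq. 6 based at $\mathbf Z_k$, then Eq. 6 based at $\mathbf Z_{k-1}$ with the square completed, and then Pythagoras' theorem:

$$\mathcal L(\mathbf Z_k)+\tfrac{3\eta}8\|g_k\|^2\;\le\;\mathcal L(\mathbf W)\;\le\;\mathcal L(\mathbf Z_{k-1})+\frac{\|\mathbf W-\mathbf Y\|^2-\|\mathbf Z_{k-1}-\mathbf Y\|^2}{2\eta}\;\le\;\mathcal L(\mathbf Z_{k-1})+\tfrac\eta8\|g_k\|^2.$$

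Thus

$$\tfrac\eta4\|g_k\|^2\le\mathcal L(\mathbf Z_{k-1})-\mathcal L(\mathbf Z_k).\tag{7}$$

Use Eq. 6 once more, and then Eq. 7 for $k=1,\dots,T-1$:

$$\mathcal L^*\le\mathcal L(\mathbf Z_{T-1}-\eta g_{T-1})\le\mathcal L(\mathbf Z_{T-1})-\tfrac\eta2\|g_{T-1}\|^2\le\mathcal L(\mathbf Z_0)-\tfrac{\eta(T+1)}4\|g_T^*\|^2.\qquad\square$$

## B PROOF OF THEOREM 2

*Proof.* By A2, $\nabla\mathcal L(\mathbf Z^*)=0$ and $\nabla^2\mathcal L(\mathbf Z^*)\succeq\mu I$. The Hessian of $\mathcal L$ is block diagonal, so it is $L_H$-Lipschitz by A3. Therefore $\mathbf H_k\succeq(\mu-L_Hr_k)I$ and

$$\|\nabla q_k(\mathbf Z^*)\|=\|\nabla\mathcal L(\mathbf Z_k)+\mathbf H_k(\mathbf Z^*-\mathbf Z_k)-\nabla\mathcal L(\mathbf Z^*)\|\le\tfrac{L_H}2r_k^2.$$

Since $\mathbf Z^*\in\mathcal M$, expanding the quadratic $q_k$ around $\mathbf Z^*$ gives

$$0\ge q_k(\mathbf Z_{k+1})-q_k(\mathbf Z^*)\ge-\tfrac{L_H}2r_k^2\,r_{k+1}+\tfrac12(\mu-L_Hr_k)\,r_{k+1}^2.$$

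If $r_{k+1}>0$, dividing by it yields Eq. 5. If $r_{k+1}=0$, Eq. 5 is immediate. $\square$

## C PROOF OF PROPOSITION 1

We make the iterates jump between two parallel lines, and then join the lines far away.

*Proof.* Take $N=1$ and $d=2$, and set

$$\varepsilon=\sqrt{\tfrac L{2\lambda}-1}\in(0,1],\qquad b=2-\varepsilon^2,\qquad\mathbf a=(\varepsilon,1),\qquad\mathbf p=(\varepsilon,b).$$

**The loss.** Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(t)=\max\{-2,\min\{t,2\}\}$. Define $\mathcal L(\mathbf z)=2\lambda\,\psi(\langle\mathbf a,\mathbf z\rangle)$. This loss is convex and nonnegative. Its gradient has Lipschitz constant $2\lambda\|\mathbf a\|^2=L$ and norm at most $4\sqrt2\,\lambda<\mathcal G:=6\lambda$.

**The cycle.** Suppose that $\mathcal M$ coincides with the two lines $z_2=\pm b$ in the half-plane $z_1\le4$. Since $\langle\mathbf a,\mathbf p\rangle=2$, we have $\nabla\mathcal L(\pm\mathbf p)=\pm4\lambda\mathbf a$. The gradient step from $\mathbf p$ lands at

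$$\mathbf p-2\mathbf a=(-\varepsilon,-\varepsilon^2).$$

This point has distance $2-2\varepsilon^2$ from the lower line, distance $2$ from the upper line, and distance at least $3$ from the region $z_1>4$. Its unique projection is therefore $-\mathbf p$. In the same way, the step from $-\mathbf p$ lands at $(\varepsilon,\varepsilon^2)$ and projects to $\mathbf p$. With $\mathbf Z_0=\mathbf p$, we get $g_k=(-1)^k(4\lambda\varepsilon,0)$, so $\|g_k\|^2=8\lambda(L-2\lambda)$.

**The curve.** Fix a smooth embedded U-shaped curve consisting of the half-lines $\{z_1\le3,\ z_2=\pm1\}$ and a compact arc in $\{z_1\ge3\}$. Fix also a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Dilate the curve by $R\ge4$, and replace its two half-lines by the graphs

$$z_2=\pm\big[b+(R-b)\chi(z_1/R)\big],\qquad z_1\le3R.$$

The graphs agree with the dilated half-lines for $z_1\ge2R$, and with $z_2=\pm b$ for $z_1\le R$. The result $\mathcal M$ is thus a connected smooth embedded curve of the required form. Parameterized by arc length, it is the output manifold of a one-parameter model.

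The dilated arc has curvature $O(1/R)$. So do the graphs, since their second derivatives are $O(1/R)$. For large $R$, the curvature is therefore at most $1/6=\lambda/\mathcal G$. $\square$

## D A LOWER BOUND THAT HOLDS ONLY ON THE MANIFOLD

Suppose that $\mathcal L\ge\mathcal L^*$ is known only on $\mathcal M$, and consider either of the first two rows of the table. Eq. 7 does not involve $\mathcal L^*$, and $\eta/4\ge\frac1{16\lambda}$. Summing Eq. 7 over $k=1,\dots,T$ proves Eq. 1 for the smallest of $g_1,\dots,g_T$, again without $\mathcal C$ or $\mathcal G$.

To obtain Eq. 1 for $g_0,\dots,g_{T-1}$ instead, we use the original hypotheses at the last iterate only. These are that $\|\nabla\mathcal L\|\le\mathcal G$, that unit-speed geodesics have acceleration at most $\mathcal C$, and that $\lambda\ge\max\{\mathcal{CG},L/4\}$. As in the original proof, geodesics are taken to extend as far as needed.

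Write $g=g_{T-1}$. If $g=0$, there is nothing to prove. Otherwise, let $v$ be the unit-speed geodesic leaving $\mathbf Z_{T-1}$ in the direction $-g$. Then

$$\begin{aligned}(\mathcal L\circ v)'(t)&=-\|g\|+\langle\nabla\mathcal L(v(t))-\nabla\mathcal L(v(0)),\dot v(t)\rangle+\langle\nabla\mathcal L(v(0)),\dot v(t)-\dot v(0)\rangle\\&\le-\|g\|+(L+\mathcal{CG})\,t\;\le\;-\|g\|+5\lambda t.\end{aligned}$$

Integrating up to $t=\|g\|/(5\lambda)$ gives $\mathcal L(\mathbf Z_{T-1})-\mathcal L^*\ge\|g\|^2/(10\lambda)$. Adding Eq. 7 for $k=1,\dots,T-1$ yields $\mathcal L(\mathbf Z_0)-\mathcal L^*\ge T\|g_T^*\|^2/(16\lambda)$, which is Eq. 1.
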